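# Dimension-Free Partition Recovery in Bayesian Local Spatial Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by spatial omics, we study a regression in which a planar domain splits into unknown contiguous regions, each with its own sparse coefficient vector over $q$ candidate features. For the Bayesian model of Huang, Peng, Sang and Lu (2026), the known contraction rate of the partition is $(\log q/n)^{1/2}$ times a power of $\log n$, under bounded sparsity and a fixed gap between regions. We show that the dependence on $q$ can be removed by changing only the hyperparameters. If each region has at most $q_0$ active features and the coefficient gap is $\kappa$, the posterior partition contracts at rate $1/(\kappa\sqrt n)$ whenever $q_0\log(nq)\le c\,n\kappa^2$. No method has a better rate, even with known coefficients. When $q\gg q_0^2$ and $q_0\log(q/q_0^2)\ge C\,n\kappa^2$, no method is consistent. Hence the dimension decides whether the partition can be recovered, but does not affect the rate of recovery. We also prove selection consistency for coefficients of size $\{\log(nq)/n\}^{1/2}$, and an oracle rate for the coefficients. The main tool is a comparison of two partitions through a posterior computed without the observations on which they disagree.

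*Keywords:* Domain partition; Minimax rate; Posterior contraction; Spanning tree; Variable selection.

## 1 Introduction

### 1.1 Motivation

A spatial omics experiment may record a few thousand tissue locations and many more genes. The genes that predict a protein in a tumor need not be those that predict it in the neighboring stroma, so regions and features must be learned together. Huang, Peng, Sang and Lu (2026), henceforth HPSL, introduced the local spatial feature selection (LSFS) model for this purpose. It divides the domain into $K^2$ blocks, groups the blocks by cutting a random spanning tree, and selects features within each group.

The main theorem of HPSL states that the posterior partition contracts at rate $K^{-1}\log^{r_0}n$, provided that
$$K\ll\{n/(\log(q+1)\log^{1+r_1}n)\}^{1/2},$$
where $r_0,r_1>0$ are constants. The sparsity is bounded and the gap between regions is fixed. At best, this rate is $(\log q/n)^{1/2}$ times a power of $\log n$. It is slower than $n^{-(1-\tau)/2}$ when $\log q=n^\tau$, and it guarantees nothing when $\log q$ is proportional to $n$.

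It is natural to attribute this loss to the difficulty of searching among many features. We show that the loss can be avoided entirely, up to the point at which the partition can no longer be estimated.

### 1.2 Related work

**Domain partition methods.** Spanning tree priors for contiguous clusters were developed by Teixeira et al. (2019) and Luo et al. (2021). Huang and Sang (2025) introduced the blocked version and proved partition consistency. Huang, Peng and Sang (2026) obtained a faster rate for that model, and adaptation to the number of clusters, using a prior on quotient graphs. Bhattacharyya and Sang (2026) extended the consistency theory to Bregman losses. In these models the cluster parameters have fixed dimension. Zhong et al. (2023) combine spatial clustering with variable selection by penalization. To our knowledge, HPSL give the only previous contraction rate for a domain partition under high-dimensional local selection.

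**Boundary estimation.** The rate $n^{-1/2}$ for a Lipschitz boundary in a noisy planar image is classical (Korostelev and Tsybakov, 1993). Li and Ghosal (2017) study Bayesian boundary estimation. These problems involve no feature selection.

**High-dimensional change points and selection.** The one-dimensional analogue of our problem is change point estimation in sparse regression; see Rinaldo et al. (2021), Cho and Li (2025) and, for a Bayesian treatment, Guha and Datta (2021). Lee et al. (2018) showed that a change point can be estimated as accurately as if the coefficients were known. Our result is in that spirit, for a nonparametric family of planar partitions and with sparsity up to the identifiability threshold. Thresholds of order $q_0\log(q/q_0^2)$ appear in sparse detection (Ingster et al., 2010; Verzelen, 2012) and in change detection (Cho et al., 2024). Our impossibility proof adapts their second moment method. Our comparison of active sets through nested projections follows Yang et al. (2016).

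### 1.3 Contributions

We keep the likelihood and the priors of HPSL. Theorem 1 gives the contraction rate $K^{-1}$ for meshes as fine as $K\asymp\kappa\sqrt n$, a range that does not depend on $q$. The sparsity may grow, the gap $\kappa$ may vanish, and the nonzero coefficients may be arbitrarily small. Theorems 2 and 3 treat selection and estimation. Theorem 4 shows that both the rate and the range of dimensions are optimal. The table compares the results in the setting of HPSL, where sparsity and gap are fixed.

| | HPSL | This paper |
|---|---|---|
| Dimension | $\log q=o(n^\tau)$, $\tau<1$ | $\log q\le cn$ |
| Partition rate | $(\log q/n)^{1/2}\,\mathrm{polylog}(n)$ | $n^{-1/2}$ |
| Penalty per feature | $\gg n^{1/2}$ | of order $\log(nq)$ |
| Coefficient rate | $(\log q/n)^{1/2}\,\mathrm{polylog}(n)$ | $n^{-1/2}$ |

The main difficulty is that the same data choose the features and locate the boundary. A union bound over active sets costs $q_0\log q$ in the exponent. It therefore cannot distinguish partitions closer than $q_0\log q/(n\kappa^2)$, which is of constant order at the threshold. We instead remove the observations on which two partitions disagree, and write their Bayes factor as a ratio of two averages under one measure. This measure is independent of the removed observations, so Fubini's theorem replaces the union bound. The device is a blockwise form of the cavity method (Talagrand, 2011). We combine it with a Peierls-type count of contiguous partitions (see Grimmett, 1999).

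Section 2 recalls the model, and Section 3 states the results. All proofs are in the Supplementary Material at the end of the paper.

## 2 Model

We work in the variable selection setting of HPSL. At locations $\mathbf s_1,\dots,\mathbf s_n\in\mathcal D=[0,1]^2$ we observe responses $y_i$ and vectors $x_i\in\mathbb R^{q+1}$, which consist of an intercept and $q\ge1$ features. The data satisfy
$$y_i=x_i^T\theta_0(\mathbf s_i)+\xi_i,\qquad \theta_0(\mathbf s)=\theta_{l,0}\ \text{ for }\mathbf s\in\mathcal D_{l,0},$$
where $\pi_0=\{\mathcal D_{l,0}\}_{l=1}^{k_0}$ is the true partition. Let $\nu_{l,0}\subseteq\{1,\dots,q\}$ be the set of active features of $\theta_{l,0}$, and put $q_0=\max_l|\nu_{l,0}|$. We write $\mathcal S$, $\mathcal X$ and $\mathfrak D$ for the locations, the covariates and the full data.

### 2.1 A prior model for the domain partition

Let $\mathcal G$ be the $K\times K$ grid graph whose vertices are the blocks, that is, the squares of side $1/K$ that tile $\mathcal D$. A partition of the blocks is *contiguous* if every cluster is connected in $\mathcal G$. A spanning tree *induces* the partition if its restriction to every cluster is connected.

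The prior draws a spanning tree $\mathcal T$ and, independently, a number of clusters $k$ with
$$\mathbb P(k)\propto\lambda^k/k!,\qquad 1\le k\le k_{\max}.$$
It then deletes $k-1$ uniformly chosen edges of $\mathcal T$. The resulting partition $\pi^*=\{\mathcal D_j^*\}_{j=1}^k$ satisfies
$$\mathbb P(\pi^*\mid k)=\mathbb P(\mathcal T\text{ induces }\pi^*)\Big/\binom{K^2-1}{k-1}.\tag{1}$$
The two usual choices for $\mathcal T$ are the uniform spanning tree (UST) and the minimum spanning tree under independent uniform edge weights (RST).

### 2.2 Priors for feature selection and regression coefficients

Given $\pi^*$, the clusters are independent. A cluster with $n_j$ observations receives an active set $\nu_j$ with probability
$$p(\nu_j\mid n_j)\propto\exp\{-|\nu_j|\,\alpha(n_j)\}\,\mathbb I(|\nu_j|\le q_{\max}).$$
Here $\alpha$ is positive and nondecreasing, and $q_{\max}\ge1$. Let $X_j$ be the design matrix of the cluster, restricted to the intercept and $\nu_j$. With $g=\gamma n$, the coefficients have the prior $N\{0,g\sigma^2(X_j^TX_j)^\dagger\}$, where $\dagger$ denotes the pseudoinverse. The working likelihood is Gaussian with variance $\sigma^2$. The constants $\sigma,\gamma>0$ are arbitrary, and $\sigma^2$ need not be the true noise variance.

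Let $P_j$ be the projection onto the columns of $X_j$, let $r_j$ be its rank, and let $\mathrm{RSS}_j$ be the residual sum of squares. Integrating out the coefficients gives the cluster responses the law $N\{0,\sigma^2(I+gP_j)\}$. Since $(I+gP_j)^{-1}=\{I+g(I-P_j)\}/(1+g)$, we obtain
$$\mathbb P(\pi^*,\boldsymbol\nu\mid\mathfrak D)\propto\mathbb P(k)\,\mathbb P(\pi^*\mid k)\,W(\pi^*,\boldsymbol\nu),\qquad W=\prod_{j=1}^k p(\nu_j\mid n_j)(1+g)^{-r_j/2}e^{-\beta\,\mathrm{RSS}_j}.\tag{2}$$
The number $\beta=g/\{2\sigma^2(1+g)\}$ lies between two positive constants.

## 3 Theoretical results

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, and $|\cdot|$ for area or cardinality. Coefficient vectors are padded with zeros to length $q+1$. Let $\mathcal U$ be the set of vectors with at most $3q_{\max}$ nonzero entries besides the intercept. Throughout, $n\ge3$ and
$$L=\log\{n(q+1)\}.$$

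As in HPSL, we compare partitions by the distance of van Dongen (2000),
$$\epsilon(\pi_1,\pi_2)=2-\sum_j\max_l|\mathcal D_{1j}\cap\mathcal D_{2l}|-\sum_l\max_j|\mathcal D_{1j}\cap\mathcal D_{2l}|.$$
Replacing area by the empirical measure of $\mathcal S$ defines $\epsilon_n$. If $z_1,z_2$ are the label functions of the two partitions, then
$$\epsilon(\pi_1,\pi_2)=\min_f|\{f\circ z_1\ne z_2\}|+\min_f|\{f\circ z_2\ne z_1\}|,$$
where $f$ ranges over maps between the label sets. Hence $\epsilon$ satisfies the triangle inequality and is at most $2|\{z_1\ne z_2\}|$. The same holds for $\epsilon_n$ with the empirical measure.

For a cluster $\mathcal D_j^*$, let $\mathcal M(j)$ be the index of the true region that it overlaps most. The *boundary* $\mathcal B$ is the set of points all of whose neighborhoods meet at least two true regions.

The constants $A,A'\ge2$ below are fixed, as are $k_{\max},\sigma,\gamma$. The positive constants $c,C$ depend only on these five numbers and may change between lines. Everything else may vary with $n$.

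### 3.2 Assumptions and main theorems

**Assumption 1.** The locations are i.i.d. with a density $\mathbb P_{\mathcal D}$ taking values in $[1/A,A]$.

**Assumption 2.** We have $k_0\le k_{\max}$ and $|\mathcal D_{l,0}|\ge1/A$ for all $l$. Moreover:

- 2.1. For $0<\delta\le1$, the set $\mathcal B$ can be covered by $A/\delta$ discs of radius $\delta$.
- 2.2. Any $\mathbf s,\mathbf s'\in\mathcal D_{l,0}$ are joined by a path in $\mathcal D_{l,0}$ whose distance from $\mathcal B$ is at least $\min\{d(\mathbf s,\mathcal B),d(\mathbf s',\mathcal B),1/A\}$.

**Assumption 3.** We have $q_0\le q_{\max}$ and $\|\theta_{l,0}\|\le A$. For some $\kappa\in(0,1]$,
$$\kappa\le\|\theta_{l,0}-\theta_{l',0}\|\le A\kappa\qquad(l\ne l').$$

**Assumption 4.** Given $\mathcal S$, the pairs $(x_i,\xi_i)$ are independent. For every unit vector $u\in\mathcal U$,
$$\mathbb E\{(x_i^Tu)^2\mid\mathcal S\}\ge1/A,\qquad \mathbb E[\exp\{(x_i^Tu)^2/A^2\}\mid\mathcal S]\le2.$$
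The noise satisfies $\mathbb E(\xi_i\mid\mathcal S,x_i)=0$ and $\mathbb E\{\exp(\xi_i^2/A^2)\mid\mathcal S,x_i\}\le2$.

Assumptions 1 and 2 are the design and shape conditions of HPSL, with the minimal area made explicit. Assumption 3 reduces to their separation condition when the coefficients are bounded and $\kappa$ is fixed. For fixed $q_{\max}$, their bounded covariates and Gaussian noise satisfy Assumption 4, which also admits Gaussian designs.

The next assumption involves a small constant $\rho>0$. Define
$$\Lambda=K^2+n\kappa^2/K+q_{\max}\{L+\alpha(n)\}.$$

**Assumption 5.** The hyperparameters satisfy:

- 5.1. $\rho^{-1}\Lambda\le\log\lambda^{-1}\le\rho\,n\kappa^2$.
- 5.2. $q_{\max}\{\alpha(t')-\alpha(t)\}\le\rho\kappa^2(t'-t)$ for $\rho n\le t\le t'\le n$.

The three terms of $\Lambda$ account for the number of partitions, the blocking error, and feature selection. They enter additively, so $q$ places no restriction on $K$. Any constant function $\alpha$ satisfies Assumption 5.2.

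**Assumption 6.** There is a contiguous block partition $\pi_0^*=\{\mathcal D_{l,0}^*\}_{l=1}^{k_0}$ with the following two properties. First, the union $\mathcal W$ of the blocks that lie in some $\mathcal D_{l,0}^*$ but are not contained in $\mathcal D_{l,0}$ has at most $A'K$ blocks. Second,
$$\mathbb P(\mathcal T\text{ induces }\pi_0^*)\ge\exp(-A'n\kappa^2/K).$$

This assumption is automatic for both usual tree priors.

**Proposition 1.** *Suppose that Assumption 2 holds, that $K^2\le n\kappa^2$, and that $K$ exceeds a constant depending on $A$. Then Assumption 6 holds for the UST and RST priors, with $A'$ depending only on $A$.*

The existence of $\pi_0^*$ is due to Huang and Sang (2025). For the UST, bounds that are exponential in the number of cut edges go back to Procaccia and Tucker-Foltz (2022). We give a short proof that covers both priors.

In the theorems below, $\rho$ is a sufficiently small constant depending only on $(A,A',k_{\max},\sigma,\gamma)$.

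**Theorem 1.** *Under Assumptions 1–6, the following hold with probability at least $1-Ce^{-K}$. The number of clusters satisfies*
$$\mathbb P(|\pi^*|=k_0\mid\mathfrak D)\ge1-\lambda^{1/2},\tag{3}$$
*and, for every $t\ge C/K$,*
$$\mathbb P\big[\max\{\epsilon(\pi^*,\pi_0),\epsilon_n(\pi^*,\pi_0)\}\le t\mid\mathfrak D\big]\ge1-\lambda^{1/2}-2e^{-cn\kappa^2t}.\tag{4}$$

**Corollary 1.** *Under Assumptions 1–4 and the UST or RST prior, choose*
$$K=\lfloor\rho\kappa\sqrt n/2\rfloor,\qquad\log\lambda^{-1}=\rho n\kappa^2,\qquad\alpha\equiv\rho^{-1}(1+16\rho^{-2})L.\tag{5}$$
*There is a constant $c_*>0$ such that, if $q_{\max}L\le c_*n\kappa^2$, then*
$$\mathbb P\Big[|\pi^*|=k_0,\ \max\{\epsilon(\pi^*,\pi_0),\epsilon_n(\pi^*,\pi_0)\}\le\frac{C}{\kappa\sqrt n}\ \Big|\ \mathfrak D\Big]\to1\quad\text{in probability}.$$

The rate involves neither the dimension nor the sparsity. One may take $q_{\max}=\lfloor c_*n\kappa^2/L\rfloor$, so $q_0$ need not be known. For fixed $\kappa$, the rate is $n^{-1/2}$ as long as $q_0\log(nq)$ is below a small multiple of $n$.

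**Remark 1.** Theorem 1 contains the main theorem of HPSL for bounded coefficients and regions of area bounded below. Their hyperparameter conditions give $\Lambda\ll\log\lambda^{-1}\ll n$ and $\alpha'(t)\to0$, which imply Assumption 5. Their bound $e^{cK\log K}$ on ratios of tree probabilities, together with Lemmas S.1 and S.2, gives Assumption 6, because $K\log K\ll n/K$ in their range. Taking $t=CK^{-1}\log^{r_0}n$ then recovers their conclusions.

For selection we need a lower bound on the feature penalty:
$$\alpha(\rho n)\ge\rho^{-1}\Xi,\qquad \Xi=L+n\kappa^2/K^2.\tag{6}$$
The choice (5) satisfies (6). The corresponding condition in HPSL has $n/K$ in place of $n\kappa^2/K^2$, which forces $\alpha\gg\sqrt n$. Let $\nu(\mathbf s)$ and $\theta(\mathbf s)$ denote the active set and coefficient vector of the cluster containing $\mathbf s$, and let $\nu_0(\mathbf s)$ be the true active set there.

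**Theorem 2.** *Suppose that Assumptions 1–6 and (6) hold and that $K\to\infty$. Suppose also that, for a sufficiently large constant $C_\beta$,*
$$|(\theta_{l,0})_a|^2\ge C_\beta\,\alpha(n)/n\qquad\text{for all $l$ and all }a\in\nu_{l,0}.\tag{7}$$
*Then, in probability,*
$$\mathbb P\Big[k=k_0,\ \ \nu_j=\nu_{\mathcal M(j),0}\ \forall j,\ \ \int\mathbb P_{\mathcal D}(\mathbf s)\,\mathbb I\{\nu(\mathbf s)\ne\nu_0(\mathbf s)\}\,d\mathbf s\le C/K\ \Big|\ \mathfrak D\Big]\to1.$$

Under (5), condition (7) asks for coefficients of size $\{\log(nq)/n\}^{1/2}$. Size $(\log q/n)^{1/2}$ is needed even without a partition, when $q\ge q_0^2$ (Wainwright, 2009).

**Theorem 3.** *Suppose that Assumptions 1–6 and (6) hold and that $K\to\infty$. Put*
$$\delta_n^2=(q_0+1)\,\alpha(n)/n\ \text{ in general},\qquad \delta_n^2=(q_0+1)/n+\kappa^2/K^2\ \text{ if (7) holds}.$$
*For every $M_n\to\infty$, the posterior probability that*
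$$\max_j\|\theta_j-\theta_{\mathcal M(j),0}\|^2\le M_n\delta_n^2\quad\text{and}\quad\int\mathbb P_{\mathcal D}(\mathbf s)\|\theta(\mathbf s)-\theta_0(\mathbf s)\|^2d\mathbf s\le C(\kappa^2/K+M_n\delta_n^2)$$
*tends to one in probability.*

Under (5) and (7), the coefficient rate is $\{(q_0+1)/n\}^{1/2}$. This is the rate of least squares with known regions and known active sets.

We finally turn to optimality. Let $\mathfrak P$ be the class of models with two regions, uniform locations, independent Rademacher features, standard normal noise, at most $q_0\ge1$ active features per region, and gap $\kappa\le1/2$, which satisfy Assumptions 1–4 with a large universal $A$. An *estimator* $\hat\pi$ is any finite partition computed from the data, possibly with randomization. A posterior draw is an example.

**Theorem 4.** *(i) If $n\kappa^2\ge1$, then*
$$\inf_{\hat\pi}\sup_{\mathfrak P}\ \mathbb P\{\epsilon(\hat\pi,\pi_0)\ge1/(128\kappa\sqrt n)\}\ge1/8.$$
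*This remains true when the coefficients are known.*

*(ii) If $q/q_0^2\to\infty$ and $n\kappa^2\le\frac25\,q_0\log(q/q_0^2)$, then*
$$\liminf_{n\to\infty}\ \inf_{\hat\pi}\sup_{\mathfrak P}\ \mathbb P\{\epsilon(\hat\pi,\pi_0)\ge1/2\}\ge1/2.$$

**Remark 2.** Suppose that $q\ge\max(n^b,q_0^{2+b})$ for some $b>0$. Then $L$ and $\log(q/q_0^2)$ are both of order $\log q$. If $q_0\log q/(n\kappa^2)$ is below a small constant, Corollary 1 attains the best rate available with known coefficients. If this ratio exceeds a large constant, no estimator is consistent. Up to these constants, there is no intermediate regime of slower rates.

## Conclusion

We have shown that the LSFS posterior recovers the domain partition at the optimal, dimension-free rate $1/(\kappa\sqrt n)$. For polynomially large or larger $q$, this holds over the whole range in which consistent recovery is possible, up to constants. With the same hyperparameters, the posterior selects features and estimates coefficients at the usual rates of sparse regression.

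Several questions remain. Our hyperparameters use the order of $\kappa$ and bounds on the constants in the assumptions, and $k_{\max}$ is bounded. Theorem 4(ii) does not cover $q\lesssim q_0^2$, where the threshold may differ. The results concern the exact posterior and give no mixing guarantee for a sampler. We have also not treated the semiparametric and nonparametric settings of HPSL.

## Supplementary Material

In the proofs, $c$ and $C$ do not depend on $\rho$ or on the auxiliary constant $\eta$, until these have been fixed at the end of Section S.3. Assumption 5.1 gives $\Lambda\le\rho^2n\kappa^2$, and hence
$$K\ge\rho^{-2},\qquad n\kappa^2/K^2\ge\rho^{-2},\qquad q_{\max}L\le\rho^2n\kappa^2.\tag{S.1}$$
We write $n(U)$ for the number of locations in $U$, and $X_I$ for the matrix with rows $x_i^T$, $i\in I$. The matrix $X_{I,\nu}$ keeps only the intercept and the columns in $\nu$. An edge of $\mathcal G$ is a *cut edge* of a partition if it joins different clusters.

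### S.1 Geometry and proof of Proposition 1

By Assumption 2.1 with $\delta=1/K$, at most $CK$ blocks come within distance $2/K$ of $\mathcal B$.

**Lemma S.1.** *If $\mathcal W$ has $O(K)$ blocks, then $\pi_0^*$ has $O(K)$ cut edges.*

*Proof.* Consider a cut edge with neither endpoint in $\mathcal W$. Its two blocks lie in different true regions, so the midpoint of their common side belongs to $\mathcal B$. There are $O(K)$ such edges, and $O(K)$ edges with an endpoint in $\mathcal W$. ∎

**Lemma S.2.** *Under the UST or RST prior, a contiguous partition with $b$ cut edges is induced by $\mathcal T$ with probability at least $2^{-(7b+4K)}$.*

*Proof.* Draw $\mathcal G$ in the plane in the usual way. Let $F$ consist of the cut edges, the edges of all unit squares containing a cut edge, and the edges of the outer face. Then $|F|\le7b+4K$. Let $F'$ be the set of edges in $F$ that are not cut edges.

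We claim that if every cut edge is strictly heavier than every edge in $F'$, then any minimum spanning tree induces the partition. Otherwise, some tree path leaves a cluster $V$ at a vertex $u$ and first returns at a vertex $v\ne u$. Apart from its endpoints, this excursion lies in one face $f$ of the connected plane graph $\mathcal G[V]$. Hence $u$ and $v$ lie on the boundary walk of $f$.

Each edge of this walk borders a face of $\mathcal G$ contained in $f$. If that face is a unit square, its four vertices cannot all lie in $V$: it would then equal $f$, whereas $f$ contains a vertex of the excursion. So the face is either the outer face or a square containing a cut edge, and the walk uses only edges of $F'$. Exchanging a cut edge of the excursion for a suitable edge of the walk gives a lighter spanning tree. This contradiction proves the claim.

For the RST, all cut edges have weight above $1/2$ and all edges of $F'$ have weight below $1/2$ with probability $2^{-|F|}$.

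For the UST, take any spanning tree $T$. Give weight $0$ to $T\setminus F$, weight $1$ to $F'$, weight $2$ to the cut edges, and weight $3$ to all other edges. Let $T'$ be a minimum spanning tree, with a fixed rule for ties. By the claim, $T'$ induces the partition. Since $T\setminus F$ is acyclic and $T\cup F$ is connected, $T'\setminus F=T\setminus F$. The map $T\mapsto T'$ is therefore at most $2^{|F|}$-to-one. ∎

*Proof of Proposition 1.* Let $J_l=\{\mathbf s\in\mathcal D_{l,0}:d(\mathbf s,\mathcal B)\ge2/K\}$. For large $K$, this set is nonempty by the area bound and Assumption 2.1, and path connected by Assumption 2.2. Assign to cluster $l$ every block whose closure meets $J_l$. Such a closure misses $\mathcal B$, and the true label is locally constant off $\mathcal B$. The block therefore lies in $\mathcal D_{l,0}$.

These blocks are connected in $\mathcal G$. Indeed, the closed blocks containing a given point of $J_l$ are all assigned to $l$ and are connected to one another. Two graph components would thus split $J_l$ into disjoint nonempty closed sets.

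All other blocks lie within $2/K$ of $\mathcal B$, so there are at most $CK$ of them. Attach them one at a time to the cluster of an already assigned neighbor. This defines $\pi_0^*$. By Lemmas S.1 and S.2, it is induced with probability at least $e^{-CK}\ge e^{-Cn\kappa^2/K}$. ∎

Let $z_0$ and $z^*$ be the label functions of $\pi_0$ and $\pi_0^*$. Let $\mathcal Z$ be the set of contiguous block labelings $z$ with labels $1,\dots,k_0$ for which every *core*
$$\{\mathbf s:z(\mathbf s)=z^*(\mathbf s)=z_0(\mathbf s)=l\}$$
has area at least $1/(2A)$. By (S.1), $z^*\in\mathcal Z$. Let $H_z$ be the union of the blocks on which $z\ne z^*$, and let $h_z$ be their number.

**Lemma S.3.** *At most $e^{C(h+K)}$ labelings $z\in\mathcal Z$ have $h_z=h$.*

*Proof.* Let $R$ be the set of endpoints of cut edges of $z^*$, so that $|R|\le CK$. Take a block of $H_z$ with $z$-label $l$, and join it within $\{z=l\}$ to a block where $z=z^*=l$. The blocks preceding the first block with $z^*=l$ all lie in $H_z$, and the last of them lies in $R$. Thus every connected component of $H_z$ meets $R$.

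Now examine the blocks of $R$ in a fixed order, and also examine the neighbors of each block found to lie in $H_z$. At most $|R|+4h$ binary answers are recorded, and they determine $H_z$. There are at most $k_0^h$ ways to label its blocks. ∎

### S.2 Concentration bounds

We use the following standard consequences of Assumption 4 (Vershynin, 2018, Chapters 2 and 4). All are conditional on $\mathcal S$.

**(F1)** If $I$ has $m$ elements and $u_i\in\mathcal U$ are fixed vectors of norm at most $B$, then $\sum_{i\in I}(x_i^Tu_i)^2\le A^2B^2(m+w)$, except with probability $e^{-w}$.

**(F2)** Given also $\mathcal X$, a fixed vector $v$ satisfies $|v^T\xi|\le C\|v\|\sqrt w$, except with probability $2e^{-w}$. A fixed projection $P$ of rank $r$ satisfies $\|P\xi\|^2\le C(r+w)$, except with probability $e^{-w}$.

**(F3)** Let $b,b'$ have norm at most $(A+1)\kappa$, and suppose that together they involve at most $3q_{\max}$ features. The variable
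$$Y_i=(\xi_i+x_i^Tb)^2-(\xi_i+x_i^Tb')^2=x_i^T(b-b')\{2\xi_i+x_i^T(b+b')\}$$
is a product of two sub-Gaussian variables. Its mean is $\mathbb E(x_i^Tb)^2-\mathbb E(x_i^Tb')^2$, and
$$|\mathbb EY_i|\le C\kappa\|b-b'\|,\qquad\log\mathbb Ee^{t(Y_i-\mathbb EY_i)}\le Ct^2\|b-b'\|^2\quad\text{if }|t|\,\|b-b'\|\le c.$$

Let $\mu_0=(x_i^T\theta_0(\mathbf s_i))_{i\le n}$. For a pair $(\pi^*,\boldsymbol\nu)$, let $\hat\theta_j$ be least squares coefficients in cluster $j$, let $\hat\mu$ be the fitted vector, and put $\mathrm{RSS}=\sum_j\mathrm{RSS}_j$.

**Lemma S.4.** *There is an event $E$ of probability at least $1-Ce^{-K}$ on which the following hold.*

*(a) We have $n(\mathcal W)\le Cn/K$. Every $z\in\mathcal Z$ satisfies $n(H_z)\le Cn(h_z+K)/K^2$, and also $n(H_z)\ge nh_z/(2AK^2)$ if $h_z\ge K$.*

*(b) Let $U$ be the intersection of a true region with any union of blocks, and let $I=\{i:\mathbf s_i\in U\}$. Then $|I|\ge n(|U|/A-\rho)$, and for all $u\in\mathcal U$,*
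$$\|X_Iu\|^2\ge n(|U|/A^2-C\rho)\|u\|^2,\qquad\|Xu\|^2\le Cn\|u\|^2.$$

*(c) Every pair $(\pi^*,\boldsymbol\nu)$ in the support of the prior satisfies*
$$\mathrm{RSS}\ge\|\xi\|^2+\tfrac12\|\hat\mu-\mu_0\|^2-C\Lambda.$$
*The pair formed by $\pi_0^*$ and the true active sets satisfies $\mathrm{RSS}\le\|\xi\|^2+Cn\kappa^2/K$.*

*Proof.* (a) The count $n(H_z)$ is binomial, with mean between $nh_z/(AK^2)$ and $Anh_z/K^2$. By Chernoff's bound, each stated inequality for it fails with probability at most $\exp\{-cn(h_z+K)/K^2\}$. Sum over $z$ using Lemma S.3 and $n/K^2\ge\rho^{-2}$. The bound on $n(\mathcal W)$ is another Chernoff bound.

(b) There are at most $k_02^{K^2}$ sets $U$. Hoeffding's inequality gives $|I|\ge n|U|/A-\sqrt{n\Lambda}$ for all of them, except with probability $k_0e^{-\Lambda}$. Next, take a $1/4$-net of the unit sphere on each support of size at most $3q_{\max}$, with the intercept added. Together with the choice of $U$, this gives at most $e^{C\Lambda}$ cases. Bernstein's inequality and the net bound for quadratic forms yield
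$$\big|\|X_Iu\|^2-\mathbb E(\|X_Iu\|^2\mid\mathcal S)\big|\le C\sqrt{n\Lambda}\,\|u\|^2$$
uniformly, except with probability $Ce^{-\Lambda}$. Now use $\sqrt{n\Lambda}\le\rho n$.

(c) Let $P$ project onto the span of $\mu_0$ and the model space of $(\pi^*,\boldsymbol\nu)$. Its rank is at most $Cq_{\max}$, and there are at most $e^{C\Lambda}$ pairs. By (F2), $\|P\xi\|^2\le C\Lambda$ for all pairs, except with probability $e^{-\Lambda}$. The first claim follows from
$$\mathrm{RSS}=\|\xi\|^2+\|\hat\mu-\mu_0\|^2-2\xi^T(\hat\mu-\mu_0)\ge\|\xi\|^2+\tfrac12\|\hat\mu-\mu_0\|^2-2\|P\xi\|^2.$$
For the second claim, bound RSS by the squared error of the true coefficients. This differs from $\|\xi\|^2$ only through locations in $\mathcal W$. By (a), (F3) and Chernoff's bound, the difference is at most $Cn\kappa^2/K$, except with probability $e^{-n\kappa^2/K}\le e^{-K}$. ∎

Put $c_0=1/(4A^3)$. For small $\rho$, part (b) shows that any index set $I$ containing all observations in a core satisfies
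$$|I|\ge c_0n\ge\rho n,\qquad c_0n\|u\|^2\le\|X_Iu\|^2\le Cn\|u\|^2\quad(u\in\mathcal U).\tag{S.2}$$
Let $E_0\supseteq E$ be the event on which (a) and the bounds on $|I|$ in (b) hold. It depends only on $\mathcal S$.

### S.3 Proof of Theorem 1

Fix $\eta\in(0,1)$, to be chosen in Lemma S.6. Call $(\pi^*,\boldsymbol\nu)$ *localized* if $k=k_0$, labeling the clusters by $\mathcal M$ gives some $z\in\mathcal Z$, and under this labeling
$$\max_l\|\hat\theta_l-\theta_{l,0}\|\le\eta\kappa/2.$$

**Lemma S.5.** *If $\rho$ is small enough given $\eta$, then on $E$ the pairs that are not localized have posterior probability at most $\lambda^{1/2}$.*

*Proof.* By (1), Assumption 6 and $\log K\le n\kappa^2/K$,
$$\mathbb P(\pi_0^*\mid k_0)\ge e^{-Cn\kappa^2/K}.\tag{S.3}$$
Each true active set has prior probability at least $\exp[-q_{\max}\{\alpha(n)+L\}]$. By Lemma S.4(c), the normalizing constant in (2) is therefore at least $\mathbb P(k_0)\exp(-\beta\|\xi\|^2-C\Lambda)$. The prior probabilities of $(\pi^*,\boldsymbol\nu)$ given $k$ sum to one. Using Lemma S.4(c) in the numerator as well, we get
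$$\mathbb P(|\pi^*|=k,\ \|\hat\mu-\mu_0\|^2\ge t\mid\mathfrak D)\le\lambda^{k-k_0}e^{C\Lambda-\beta t/2}\qquad(t\ge0).$$

Put $\zeta=1/(4Ak_{\max})$ and $\delta=\zeta\eta^2/(8A^2)$. Apply the bound with $t=0$ for $k>k_0$, and with $t=\delta n\kappa^2$ for $k\le k_0$. By Assumption 5.1, each resulting bound is at most $\lambda^{1-C\rho}$ when $\rho$ is small. Their sum is at most $\lambda^{1/2}$.

It remains to show that a pair with $k\le k_0$ and $\|\hat\mu-\mu_0\|^2<\delta n\kappa^2$ is localized. Call a cell $\mathcal D_j^*\cap\mathcal D_{l,0}$ *large* if its area is at least $\zeta$. For a large cell, Lemma S.4(b) gives
$$\frac{n\zeta}{2A^2}\|\hat\theta_j-\theta_{l,0}\|^2\le\delta n\kappa^2,\qquad\text{so that}\qquad\|\hat\theta_j-\theta_{l,0}\|\le\eta\kappa/2.$$
By Assumption 3, each cluster contains at most one large cell. Each true region contains at least one. Hence $k=k_0$, and the large cells match clusters to regions bijectively. This matching is $\mathcal M$. Each matched cell has area at least $1/A-k_0\zeta\ge3/(4A)$. Removing $\mathcal W$ leaves area at least $1/(2A)$, so $z\in\mathcal Z$. ∎

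We next write the weights in (2) as integrals. Put $\ell_i(\theta)=(y_i-x_i^T\theta)^2$ and $S_l(z)=\{i:z(\mathbf s_i)=l\}$. Define
$$\omega(I,\nu)=p(\nu\mid|I|)\,\chi^{|\nu|+1}\det(X_{I,\nu}^TX_{I,\nu})^{1/2},\qquad\chi^{-1}=(1+g)^{1/2}\int_{\mathbb R}e^{-\beta t^2}dt.$$
On $E$, for $z\in\mathcal Z$, the Gram matrices are nonsingular by (S.2). Gaussian integration gives
$$W(z,\boldsymbol\nu)=\prod_l\omega(S_l(z),\nu_l)\int\exp\Big\{-\beta\sum_{i=1}^n\ell_i(\theta_{z(\mathbf s_i)})\Big\}d\boldsymbol\theta,\tag{S.4}$$
where $\theta_l$ ranges over vectors supported on the intercept and $\nu_l$.

Let $\Theta$ be the set of $(\boldsymbol\nu,\boldsymbol\theta)$ with $\max_l\|\theta_l-\theta_{l,0}\|\le\eta\kappa$. Let $Q(z)$ be the sum of (S.4) over $\boldsymbol\nu$, with the integrals restricted to $\Theta$.

The integrand in (S.4) is proportional to a Gaussian density centered at $(\hat\theta_l)_l$. By (S.1) and (S.2), its total variance is at most $Cq_{\max}/n\le\eta^2\kappa^2/8$ for small $\rho$. For a localized pair, Markov's inequality thus puts at least half of its mass in $\Theta$. Therefore, on $E$,
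$$\sum_{\boldsymbol\nu:\,(z,\boldsymbol\nu)\text{ localized}}W(z,\boldsymbol\nu)\le2Q(z),\qquad Q(z^*)\le\sum_{\boldsymbol\nu}W(z^*,\boldsymbol\nu).\tag{S.5}$$

The next lemma is the step that removes the dimension.

**Lemma S.6.** *There are constants $\eta,C_1>0$ such that, for small $\rho$, the following holds on $E$ outside an event of probability $Ce^{-K}$:*
$$Q(z)/Q(z^*)\le\exp(-cn\kappa^2h_z/K^2)\qquad\text{for all }z\in\mathcal Z\text{ with }h_z\ge C_1K.$$

*Proof.* Condition on locations $\mathcal S$ for which $E_0$ holds, and fix $z$. Put
$$M=\{i:\mathbf s_i\in H_z\},\qquad m=|M|,\qquad I_l=S_l(z)\cap S_l(z^*).$$
The sets $I_l$ partition the complement of $M$. By Lemma S.4(a), with $C_1\ge1$,
$$m\ge nh_z/(2AK^2),\qquad n(\mathcal W)\le Cm/C_1.\tag{S.6}$$
Let $\mathcal F$ be generated by $\mathcal S$ and the observations outside $M$. Let $G_z$ be the event that (S.2) holds for every $I_l$. Then $G_z\in\mathcal F$ and $G_z\supseteq E$. We work on $G_z$.

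*Step 1: a common measure.* Let $\Pi^\circ$ be the probability measure on $\Theta$ with density proportional to
$$\prod_l\omega(I_l,\nu_l)\,\exp\Big\{-\beta\sum_{i\notin M}\ell_i(\theta_{z(\mathbf s_i)})\Big\}.$$
It is $\mathcal F$-measurable, and it is unchanged if $z$ is replaced by $z^*$ in this formula.

Let $z'\in\{z,z^*\}$. We compare $\omega(S_l(z'),\nu)$ with $\omega(I_l,\nu)$. As a function of the penalty value $\alpha$, the log prior probability of $\nu$ has derivative in $[-q_{\max},q_{\max}]$. By Assumption 5.2,
$$\big|\log p(\nu\mid|S_l(z')|)-\log p(\nu\mid|I_l|)\big|\le\rho\kappa^2|S_l(z')\setminus I_l|.$$
Since $0\le\log\det(I+B)\le\operatorname{tr}B$ for positive semidefinite $B$, (S.2) gives
$$0\le\log\frac{\det(X_{S_l(z'),\nu}^TX_{S_l(z'),\nu})}{\det(X_{I_l,\nu}^TX_{I_l,\nu})}\le\frac1{c_0n}\sum_{i\in S_l(z')\setminus I_l}\|x_{i,\nu}\|^2.$$
The sets $S_l(z')\setminus I_l$ partition $M$. Define
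$$D=\sum_{i\in M}\{\ell_i(\theta_{z(\mathbf s_i),0})-\ell_i(\theta_{z^*(\mathbf s_i),0})\},\qquad R_{z'}(\boldsymbol\theta)=\sum_{i\in M}\{\ell_i(\theta_{z'(\mathbf s_i)})-\ell_i(\theta_{z'(\mathbf s_i),0})\},$$
$$\Delta(\boldsymbol\nu)=\frac1{2c_0n}\sum_{i\in M}\|x_{i,\nu_{z(\mathbf s_i)}}\|^2.$$
The preceding bounds and Jensen's inequality give
$$\frac{Q(z)}{Q(z^*)}\le e^{2\rho\kappa^2m-\beta D}\,\frac{\int e^{\Delta-\beta R_z}d\Pi^\circ}{\int e^{-\beta R_{z^*}}d\Pi^\circ}\le e^{2\rho\kappa^2m-\beta D}\,V_1V_2,\tag{S.7}$$
where $V_1=\int e^{\Delta-\beta R_z}d\Pi^\circ$ and $V_2=\int e^{\beta R_{z^*}}d\Pi^\circ$.

*Step 2: the term with known coefficients.* Each summand of $D$ has the form in (F3). If $\mathbf s_i\notin\mathcal W$, then $z^*(\mathbf s_i)=z_0(\mathbf s_i)\ne z(\mathbf s_i)$, and the summand has mean at least $\kappa^2/A$. The other summands have mean at least $-C\kappa^2$. By (S.6), $\mathbb E(D\mid\mathcal S)\ge\kappa^2m/(2A)$ if $C_1$ is large. Chernoff's bound with a small constant $t$ in (F3) then shows that, for a constant $c_1>0$,
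$$\beta D\ge c_1\kappa^2m\quad\text{except with probability }e^{-c\kappa^2m}.\tag{S.8}$$

*Step 3: the two averages.* Fix $(\boldsymbol\nu,\boldsymbol\theta)\in\Theta$. The summands of $R_{z'}$ have the form in (F3), with $\|b-b'\|\le\eta\kappa$. They are independent of each other and of $\mathcal F$, given $\mathcal S$. For small $\eta$, therefore,
$$\log\mathbb E\{e^{tR_{z'}(\boldsymbol\theta)}\mid\mathcal F\}\le C\eta\kappa^2m\qquad(|t|\le2\beta).$$

Next, put $d=|\nu|+1$. Convexity and Assumption 4 give $\mathbb E\exp\{\|x_{i,\nu}\|^2/(dA^2)\}\le2$. By (S.1), $dA^2/(c_0n)\le1$ for small $\rho$. Jensen's inequality with this exponent yields
$$\log\mathbb E\{e^{2\Delta(\boldsymbol\nu)}\mid\mathcal F\}\le Cq_{\max}m/n\le C\rho\kappa^2m.$$
Because $\Pi^\circ$ is an $\mathcal F$-measurable probability measure, the Cauchy–Schwarz inequality and Fubini's theorem give
$$\mathbb E(V_a\mid\mathcal F)\le\exp\{C(\eta+\rho)\kappa^2m\},\qquad a=1,2.$$
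Choose $\eta$, and then $\rho$, so that $C(\eta+\rho)\le c_1/10$ and $2\rho\le c_1/10$. By Markov's inequality, $V_1,V_2\le e^{c_1\kappa^2m/5}$, except with probability $2e^{-c_1\kappa^2m/10}$.

*Step 4: summing over partitions.* Combining this with (S.7) and (S.8), we have $Q(z)/Q(z^*)\le e^{-c_1\kappa^2m/2}$ on $G_z$, outside an event of probability $3e^{-c\kappa^2m}$. By (S.6), Lemma S.3 and (S.1), the total failure probability is at most
$$\sum_{h\ge C_1K}3\exp\{C(h+K)-c\rho^{-2}h\}\le Ce^{-K}$$
for small $\rho$. ∎

*Proof of Theorem 1.* Fix $\eta$ as in Lemma S.6, and take $\rho$ small enough for all the preceding lemmas. Lemma S.5 gives (3).

For $h\ge C_1K$, combine (2), (S.3), (S.5) and Lemma S.6. The prior probabilities of the partitions given $k_0$ sum to one, so
$$\mathbb P(\text{localized},\ h_z\ge h\mid\mathfrak D)\le2\exp(Cn\kappa^2/K-cn\kappa^2h/K^2)\le2\exp(-cn\kappa^2h/2K^2),\tag{S.9}$$
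after enlarging $C_1$ if necessary.

The set $\{z\ne z_0\}$ is contained in $H_z\cup\mathcal W$. By Lemma S.4(a), both $\epsilon$ and $\epsilon_n$ are thus at most $C(h_z/K^2+1/K)$. Taking $h$ to be a small constant multiple of $tK^2$ proves (4). ∎

*Proof of Corollary 1.* Choose $c_*$ so small that $q_{\max}\{L+\alpha(n)\}\le\rho^2n\kappa^2/2$ and $K\ge4\rho^{-2}$. The latter is possible because $n\kappa^2\ge L/c_*$. Each of $K^2$ and $n\kappa^2/K$ is then at most $\rho^2n\kappa^2/4$, so Assumption 5 holds. Proposition 1 gives Assumption 6. Finally, $K\to\infty$, $\lambda\to0$ and $n\kappa^2/K\to\infty$, so Theorem 1 applies with $t=C/K$. Since $n\kappa^2/K^2\le16\rho^{-2}$, condition (6) also holds. ∎

### S.4 Proofs of Theorems 2 and 3

Let $\mathcal Z_1=\{z\in\mathcal Z:h_z\le C_1K\}$. By Lemma S.5 and (S.9), the posterior concentrates on partitions whose $\mathcal M$-labeling lies in $\mathcal Z_1$. By Lemma S.3, $|\mathcal Z_1|\le e^{CK}$. The constants obtained in Section S.3 remain valid if $\rho$ is decreased further.

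Fix $l$. For $z\in\mathcal Z_1$, write
$$S=S_l(z),\qquad S_0=\{i:\mathbf s_i\in\mathcal D_{l,0}\},\qquad e=y_S-X_S\theta_{l,0}.$$
On $E_0$ we have $|S\triangle S_0|\le Cn/K$. For a set $F$ of columns, let $P_F$ be the projection in $\mathbb R^S$ onto those columns of $X_S$. When $F$ is an active set, the intercept is included.

**Lemma S.7.** *Fix column sets $F\subsetneq\bar F$ involving at most $2q_{\max}$ features, where $F$ may be empty. Let $|\bar F\setminus F|\le w\le n$. On $E$, outside an event of probability $Ce^{-w}$,*
$$\max_{z\in\mathcal Z_1}\|(P_{\bar F}-P_F)e\|^2\le C(w+n\kappa^2/K^2).$$

*Proof.* Let $u$ be supported on $\bar F\setminus F$. For an index set $J$, let $v_J(u)\in\mathbb R^n$ be the residual of $X_Ju$ after regression on the columns $F$ of $X_J$, extended by zero outside $J$. We also extend $e$ by zero. The range of $P_{\bar F}-P_F$ consists of the vectors $v_S(u)$, and $\|v_S(u)\|^2\ge c_0n\|u\|^2$ by (S.2). Hence
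$$\|(P_{\bar F}-P_F)e\|\le Cn^{-1/2}\max_{u\in\mathcal N}|v_S(u)^Te|,\tag{S.10}$$
where $\mathcal N$ is a $1/2$-net of the unit sphere with at most $5^w$ points.

Fix $u\in\mathcal N$ and put $I=S\cap S_0$. On its support, $v_I(u)=X_I\tilde u$, where $\tilde u$ agrees with $u$ outside $F$ and is a function of $X_I$. When (S.2) holds for $I$, we have $\|\tilde u\|\le C$, because $\|X_I\tilde u\|\le\|X_Iu\|$.

For $J\supseteq I$, the vector $v_J(u)$ is also the residual of $X_J\tilde u$. The part of $X_J\tilde u$ supported on $I$ is already orthogonal to the columns $F$. Therefore
$$\|v_J(u)-v_I(u)\|\le\|X_{J\setminus I}\tilde u\|.$$
Apply this with $J=S$ and $J=S_0$. Given $\mathcal S$, the rows outside $I$ are independent of $\tilde u$. Thus (F1) and a union bound over $(z,u)$, together with $K\le n/K$, show that
$$\|v_S(u)-v_{S_0}(u)\|^2\le C(n/K+w)\tag{S.11}$$
for all $(z,u)$, except with probability $Ce^{-w}$.

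On $S$, write $e=\xi+b$, where $b_i=x_i^T\{\theta_0(\mathbf s_i)-\theta_{l,0}\}$. The vector $b$ is supported on $S\setminus S_0$, where $v_{S_0}(u)$ vanishes. By (F1), $\|b\|^2\le C\kappa^2(n/K+w)$ for all $z$, except with probability $e^{-w}$. With (S.11), this gives
$$|v_S(u)^Tb|\le C\kappa(n/K+w)\le C(\kappa n/K+\sqrt{nw}).$$

For the noise, split $v_S=v_{S_0}+(v_S-v_{S_0})$ and apply (F2). The first part does not depend on $z$, so it needs a union bound over $u$ only. The second needs a union bound over $(z,u)$, but is short by (S.11). Except with probability $Ce^{-w}$,
$$|v_S(u)^T\xi|\le C\sqrt{nw}+C\sqrt{(n/K+w)(K+w)}\le C\sqrt{nw}.$$
Substituting the last two displays into (S.10) proves the lemma. ∎

*Proof of Theorem 2.* Write $\nu_*=\nu_{l,0}$. For an active set $\nu\ne\nu_*$, put
$$\bar\nu=\nu\cup\nu_*,\qquad t=|\nu\triangle\nu_*|,\qquad t_-=|\nu_*\setminus\nu|,\qquad\tau^2=\sum_{a\in\nu_*\setminus\nu}(\theta_{l,0})_a^2.$$
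There are at most $e^{tL}$ sets $\nu$ with a given $t$. Apply Lemma S.7 with $w=3tL$, which is at most $n$ by (S.1). On $E$, outside an event of probability $C/n$, all $l$, $\nu$ and $z\in\mathcal Z_1$ satisfy
$$\|(P_{\bar\nu}-P_\nu)e\|^2+\|(P_{\bar\nu}-P_{\nu_*})e\|^2\le Ct\,\Xi.\tag{S.12}$$

By (S.2),
$$c_0n\tau^2\le\|(I-P_\nu)X_S\theta_{l,0}\|^2\le Cn\tau^2.\tag{S.13}$$
Since $X_S\theta_{l,0}$ lies in the range of $P_{\nu_*}$,
$$\begin{aligned}\mathrm{RSS}_l(\nu)-\mathrm{RSS}_l(\nu_*)&=\|(I-P_\nu)X_S\theta_{l,0}+(P_{\bar\nu}-P_\nu)e\|^2-\|(P_{\bar\nu}-P_{\nu_*})e\|^2\\&\ge c_0n\tau^2/2-Ct\,\Xi.\end{aligned}$$

In (2), each feature of this cluster costs $\tilde\alpha=\alpha(|S|)+\frac12\log(1+g)$. By (6) and (S.2), $\rho^{-1}\Xi\le\tilde\alpha\le C\alpha(n)$. Also $|\nu|-|\nu_*|=t-2t_-$. For small $\rho$, it follows that
$$\frac{\mathbb P(\nu_l=\nu\mid z,\mathfrak D)}{\mathbb P(\nu_l=\nu_*\mid z,\mathfrak D)}\le\exp\{-3t\,\Xi+C\alpha(n)t_--cn\tau^2\}.\tag{S.14}$$
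Under (7) with $C_\beta$ large, the right side is at most $e^{-3tL}$. Its sum over $\nu\ne\nu_*$ is at most $C/n$, uniformly in $z\in\mathcal Z_1$.

When all active sets are correct, $\{\nu(\mathbf s)\ne\nu_0(\mathbf s)\}$ is contained in $H_z\cup\mathcal W$. This set has area at most $C/K$. ∎

*Proof of Theorem 3.* The bound (S.14) does not use (7). Since $t_-\le q_0$, its right side is at most $e^{-2tL}$ unless
$$t\,\Xi+n\tau^2\le Cq_0\,\alpha(n).\tag{S.15}$$
Hence (S.15) holds with conditional posterior probability at least $1-C/n$, uniformly in $z\in\mathcal Z_1$. Under (7), Theorem 2 allows us to take $t=\tau=0$.

We may assume $M_n\ge1$. Apply Lemma S.7 with $F$ empty, $\bar F$ equal to the intercept and $\nu_*$, and $w=(q_0+1)\min(M_n^{1/2},L)$. With probability tending to one,
$$\|P_{\nu_*}e\|^2\le C\{(q_0+1)M_n^{1/2}+n\kappa^2/K^2\}\qquad\text{for all }z\in\mathcal Z_1.$$
By (S.2), (S.12) and (S.13),
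$$\begin{aligned}c_0n\|\hat\theta_l-\theta_{l,0}\|^2&\le\|(I-P_\nu)X_S\theta_{l,0}\|^2+\|P_\nu e\|^2\\&\le Cn\tau^2+Ct\,\Xi+\|P_{\nu_*}e\|^2\le CM_n^{1/2}n\delta_n^2.\end{aligned}$$
The last step holds for both definitions of $\delta_n$, because $n\kappa^2/K^2\le\alpha(n)$ by (6).

Given $(z,\boldsymbol\nu)$, the posterior of $\theta_l$ is Gaussian with mean $g\hat\theta_l/(1+g)$. Its total variance is at most $C(q_0+t+1)/n\le C\delta_n^2$. The shrinkage adds at most $A/(1+g)\le C/n$ to the error of the mean. The conditional posterior mean of $\|\theta_l-\theta_{l,0}\|^2$ is thus at most $CM_n^{1/2}\delta_n^2$. Markov's inequality proves the first assertion.

For the second, note that
$$\|\theta(\mathbf s)-\theta_0(\mathbf s)\|\le\max_l\|\theta_l-\theta_{l,0}\|+A\kappa\,\mathbb I(\mathbf s\in H_z\cup\mathcal W),$$
and that $|H_z\cup\mathcal W|\le C/K$. ∎

### S.5 Proof of Theorem 4

*Part (i).* We use the classical construction for boundary fragments (Korostelev and Tsybakov, 1993). Let $R=\lceil\kappa\sqrt n\rceil$. Let $\psi_r$ be the tent function of height $1/(4R)$ on $[(r-1)/R,r/R]$, whose integral is $1/(8R^2)$. For $\omega\in\{0,1\}^R$, let $\pi_\omega$ split the square along the graph of $1/2+\sum_r\omega_r\psi_r$. The mean is $0$ below the graph, and $\kappa$ times the first feature above it.

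These models belong to $\mathfrak P$. To verify Assumption 2.2, move vertically away from the graph, which does not decrease the distance to it. Then move along the top or bottom side of the square, where that distance is at least $1/4$.

Changing one coordinate of $\omega$ gives Kullback–Leibler divergence $n\kappa^2/(16R^2)\le1/16$, and hence total variation distance below $1/2$. Let $d_H$ be the Hamming distance. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimator $\hat\omega$ satisfies $\mathbb E_\omega d_H(\hat\omega,\omega)\ge R/4$ for some $\omega$. Since $d_H\le R$, we have $d_H(\hat\omega,\omega)\ge R/8$ with probability at least $1/8$.

Direct calculation gives $\epsilon(\pi_\omega,\pi_{\omega'})=d_H(\omega,\omega')/(4R^2)$. Given $\hat\pi$, choose $\hat\omega$ so that $\pi_{\hat\omega}$ is nearest to $\hat\pi$. The triangle inequality gives $\epsilon(\hat\pi,\pi_\omega)\ge d_H(\hat\omega,\omega)/(8R^2)$. With probability at least $1/8$, this is at least $1/(64R)\ge1/(128\kappa\sqrt n)$.

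*Part (ii).* Let $\pi^{(1)}$ and $\pi^{(2)}$ be the horizontal and vertical bisections of the square. Then $\epsilon(\pi^{(1)},\pi^{(2)})=1$.

Form $2q_0$ disjoint groups of $p=\lfloor q/(2q_0)\rfloor$ features, and draw one feature uniformly from each group. The first $q_0$ draws form the active set of region 1, and the others form that of region 2. All active coefficients equal $a=\kappa/\sqrt{2q_0}$, so the gap is $\kappa$. Let $\bar P^{(1)}$ and $\bar P^{(2)}$ be the resulting mixture laws of the data under the two partitions.

The response has the same marginal density $f$ for every active set and in both regions. Let $P_0$ be the law under which locations, features and responses are independent, with responses of density $f$. It does not depend on the partition. We show that both mixtures are close to $P_0$.

For one observation with active set $\nu$, the likelihood ratio is
$$\mathcal L_\nu=\phi\Big(y-a\sum_{j\in\nu}x_j\Big)\Big/f(y),$$
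where $\phi$ is the standard normal density and $x_j$ now denotes the $j$th feature. For two active sets, put
$$J=\nu\cap\nu',\qquad U=a\sum_{j\in J}x_j,\qquad v=a^2|J|\le1/8.$$
Integrating out the features outside $J$ shows that $\mathbb E_0\mathcal L_\nu\mathcal L_{\nu'}-1$ is the $\chi^2$ divergence between the joint law of $(U,y)$ and the product of its marginals. Here $y$ equals $U+\xi$ plus an independent variable. By the data processing inequality,
$$\mathbb E_0\mathcal L_\nu\mathcal L_{\nu'}\le\int\frac{\mathbb E\,\phi(y-U)^2}{\mathbb E\,\phi(y-U)}\,dy.$$

Jensen's inequality gives $\mathbb E\,\phi(y-U)\ge\phi(y)e^{-v/2}$. Also $\int\phi(y-u)^2/\phi(y)\,dy=e^{u^2}$. For an independent standard normal $Z$,
$$\mathbb Ee^{U^2}=\mathbb Ee^{\sqrt2ZU}\le\mathbb Ee^{vZ^2}=(1-2v)^{-1/2}\le e^{2v}.$$
Consequently $\mathbb E_0\mathcal L_\nu\mathcal L_{\nu'}\le\exp(5a^2|J|/2)$.

For two independent draws of the pair of active sets, the total number of shared features is binomial with parameters $2q_0$ and $1/p$. The hypothesis gives $5na^2/2\le\frac12\log(q/q_0^2)$, and $p\ge q/(4q_0)$. For $b=1,2$, we conclude that
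$$1+\chi^2(\bar P^{(b)},P_0)\le\big(1+e^{5na^2/2}/p\big)^{2q_0}\le\exp(8q_0/\sqrt q)\to1.$$
Both mixtures therefore approach $P_0$ in total variation.

The events $\{\epsilon(\hat\pi,\pi^{(b)})<1/2\}$, $b=1,2$, are disjoint. One of them has $P_0$-probability at most $1/2$, and hence $\bar P^{(b)}$-probability at most $1/2+o(1)$. Some component of that mixture is a model in $\mathfrak P$ under which $\epsilon(\hat\pi,\pi_0)\ge1/2$ with probability at least $1/2-o(1)$. ∎
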